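\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\avn}[1]{\left\|#1\right\|_{\mathrm{av}}}

\begin{document}

\title{\Large\bf Interaction In Quantum Communication:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klauck, Nayak, Ta-Shma and Zuckerman proved that one extra message can be
worth more than quantum communication. For every constant~$k$ there is a
problem on $N$~bits that $k+1$ classical messages solve with $O(\log N)$ bits,
while $k$ quantum messages need $\Omega(N^{1/(k+1)})$ qubits. We give a short,
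self-contained proof in their model, which allows prior entanglement and fixes
the message lengths in advance. It covers every constant error below~$1/2$ on
uniform inputs and retains their dependence on~$k$.

The proof is a single hybrid argument whose errors are charged to the
entanglement between the players. It needs no strong subadditivity, no theory
of fidelity and no prior communication lower bound. The same argument shows
that Pointer Jumping on $2n$ vertices, with $k$ messages, the wrong player
starting and bounded worst-case error, needs $\Omega(n/k^2)-1$ qubits in this
model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two players who follow a chain of pointers, held alternately by one and the
other, can do so cheaply by announcing one pointer in each message. In
classical communication, taking away a single message makes this task
exponentially more expensive~\cite{PS82,DGS87,NW93,MNSW98}. Quantum messages
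might have changed the picture, as they do for interactive proofs, where three
messages always suffice~\cite{KW00}. The round hierarchy theorem of Klauck,
Nayak, Ta-Shma and Zuckerman~\cite{KNTZ} says that they do not.

The reason is easy to state: a player who speaks too early does not know which
pointer matters. The proof in Ref.~\cite{KNTZ}, however, draws on a good deal
of quantum information theory. How much of that theory does the theorem need?
We show that the singular value decomposition and the inequality
$\ln x\ge 1-1/x$ are enough.

\subsection*{Our Results}

All statements refer to the model of Ref.~\cite{KNTZ}, recalled in
Section~\ref{sec:model}. The players may share any finite-dimensional
entangled state, and the length of each message is fixed in advance. Our main
purpose is a new proof of the following theorem about the tree problem~$S_k$
of Section~\ref{sec:problem}.

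\begin{theorem}[Klauck, Nayak, Ta-Shma, Zuckerman]
\label{thm:main}
Fix $k\ge1$ and $0\le\epsilon<1/2$, and let $N$ be the input length
of~$S_{k+1}$. A deterministic protocol solves $S_{k+1}$ with $k+1$ messages
and $O(\log N)$ bits. Every $k$-message quantum protocol for $S_{k+1}$ with
error at most~$\epsilon$, even just on average over uniform inputs, sends
$\Omega(N^{1/(k+1)})$ qubits.
\end{theorem}

We also recover their bound for a growing number of messages
(Section~\ref{sec:growing}).

The idea is as follows. We run the protocol on a superposition of all inputs
and draw a path at random, independently of the run. In each round the sender
applies a local unitary that steers one pointer to the value this path
prescribes. The last step plants the answer after the last message has left,
so the steered run succeeds with probability exactly~$1/2$. On the other hand,
the squared error in steering a pointer is at most the entanglement that
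measuring it would destroy. These losses telescope, and sending a qubit
changes the entanglement by at most one. So if few qubits are sent, the
steered run is close to the real one.

The argument uses little about the tree, and so it also proves the second
separation of Ref.~\cite{KNTZ}, which has a separate proof there. Throughout,
\[
c_\epsilon\;=\;\tfrac14\bigl(\sqrt{1-\epsilon}-\sqrt{1/2}\,\bigr)^2 .
\]

\begin{theorem}
\label{thm:pj}
Let $k\ge1$, $n\ge2$ and $0\le\epsilon<1/2$, and let $f_k$ be the Pointer
Jumping function with $k+1$ steps on $2n$ vertices. Suppose a quantum protocol
computes $f_k$ with worst-case error at most~$\epsilon$, using either $k$
messages with Bob starting, or fewer than $k$ messages. Then it sends at least
$c_\epsilon n/(2k^2)-1$ qubits.
\end{theorem}

The corresponding bound in Ref.~\cite{KNTZ} is $n/2^{O(k)}-k\log n$, and
improving its dependence on~$k$ is posed there as an open problem.

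Sections~\ref{sec:background} and~\ref{sec:steering} prove everything we use
about entropy. Section~\ref{sec:model} fixes the model. We prove
Theorem~\ref{thm:main} in Section~\ref{sec:main} and Theorem~\ref{thm:pj} in
Section~\ref{sec:pj}.

\subsection*{Related Results}

The proof in Ref.~\cite{KNTZ} eliminates one message at a time, following
Miltersen {\it et al.}~\cite{MNSW98}. The information in the first message is
bounded by a theorem of Cleve {\it et al.}~\cite{CDNT98} and divided among
subproblems by strong subadditivity. The Average Encoding Theorem, which rests
on monotonicity of relative entropy and the measurement characterization of
fidelity, turns information into distance. The Local Transition Lemma, which
rests on Uhlmann's theorem and the Fuchs--van de Graaf inequalities, then
yields a shorter protocol. The induction ends in a lower bound for random
access codes. The later round elimination arguments of Sen and
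Venkatesh~\cite{SV08} and of Jain, Radhakrishnan and Sen~\cite{JRS02} refine
this approach. Together with Ref.~\cite{KNTZ} they are the closest work we
know.

Our proof invokes none of these results, constructs no protocols for smaller
problems, and needs no one-message lower bound. It does borrow several ideas.
Inputs in superposition and local corrections come from Ref.~\cite{KNTZ}, and
the latter go back to the attacks on bit commitment~\cite{M97,LC98}. Our
Lemma~\ref{lem:steer} does the combined job of average encoding and local
transition, with a direct proof. Conditioning on earlier coordinates, which
makes a sum telescope, is the chain rule as used in Ref.~\cite{SV08}. Hybrid
arguments that commute one player's correction past the other player's move
appear in Refs.~\cite{JRS03,JN14,NT16}. What we add is the choice of
corrections that leave all later pointers intact, with entanglement as the
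only quantity to be tracked. Each error can then be estimated inside the
steered run, and one telescoping sum bounds them all.

For deterministic classical protocols, Viola~\cite{V25} has given a short
proof of the Pointer Jumping bound. The application to Set Disjointness in
Ref.~\cite{KNTZ} has been superseded~\cite{JRS03,YZ26}, and we do not revisit
it.

\section{Information Theory Background}
\label{sec:background}

All spaces are finite-dimensional. We write $\norm{\cdot}$ for the Euclidean
norm of a vector, or of the entries of a matrix. The entropy of a density
matrix is $S(\rho)=-\Tr\rho\ln\rho$, with $0\ln0=0$.

\subsection{Bipartite States As Matrices}

A \emph{state} is a unit vector $\chi$ whose registers are divided between two
players. We may write it as a matrix, with rows indexed by a basis for one
player and columns by a basis for the other. An operator of the row player
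then acts by left multiplication. The two reduced density matrices are
$\chi\chi^\dagger$ and the transpose of $\chi^\dagger\chi$.

The singular value decomposition has two consequences. First, the two reduced
density matrices have the same entropy. This is the \emph{entanglement}
$\Ent(\chi)$, and a unitary applied by one player does not change it. Second,
if $\chi$ has at least as many rows as columns, then
\begin{equation}
\label{eq:polar}
\chi\;=\;W\sqrt{\chi^\dagger\chi}
\qquad\text{for some $W$ with orthonormal columns.}
\end{equation}

\subsection{Two Entropy Inequalities}

Both lemmas below are standard; see, e.g., Refs.~\cite{CL14,NC00}. We include
their proofs.

\begin{lemma}
\label{lem:klein}
If $\rho,\sigma$ are density matrices and $\sigma$ is invertible, then
\[
\norm{\sqrt\rho-\sqrt\sigma}^2\;\le\;-\Tr\rho\ln\sigma-S(\rho).
\]
\end{lemma}

\begin{proof}
Take spectral decompositions $\rho=\sum_i r_i\proj{a_i}$ and
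$\sigma=\sum_j s_j\proj{b_j}$. The numbers
$w_{ij}=|\langle a_i|b_j\rangle|^2$ sum to one over~$j$. Using
$\ln x\ge1-1/x$ at $x=\sqrt{r_i/s_j}$ whenever $r_i>0$, we see that the right
side is
\[
\sum_{i,j}w_{ij}\,r_i\ln\frac{r_i}{s_j}
\;\ge\;2\sum_{i,j}w_{ij}\bigl(r_i-\sqrt{r_is_j}\bigr)
\;=\;2-2\Tr\sqrt\rho\sqrt\sigma
\;=\;\norm{\sqrt\rho-\sqrt\sigma}^2 .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:qubit}
Handing a qubit to the other player changes the entanglement by at most
$\ln2<1$.
\end{lemma}

\begin{proof}
Let the receiver hold $A$ before the transfer and $AQ$ after it. Restrict $A$
to the support of its density matrix~$\rho_A$. Lemma~\ref{lem:klein} with
$\sigma=\rho_A\otimes I/2$ gives
$S(\rho_{AQ})\le-\Tr\rho_{AQ}\ln\sigma=S(\rho_A)+\ln2$. This bounds the
increase. To bound the decrease, hand the qubit back.
\end{proof}

\section{Steering A Measurement}
\label{sec:steering}

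Let $Z$ be a register held by one of the players. We write $\Ent(\chi\mid Z)$
for the expected entanglement of the state left by measuring $Z$ in the
standard basis. If $Z$ is empty, this is $\Ent(\chi)$. We call $Z$
\emph{uniform} in~$\chi$ if all outcomes are equally likely. An operator
\emph{preserves}~$Z$ if it commutes with every projector $\proj z_Z$ of this
measurement. In other words, it uses $Z$ at most as a control.

Applying Lemma~\ref{lem:qubit} separately for each outcome gives:

\begin{corollary}
\label{cor:move}
Suppose a player applies a unitary that preserves~$Z$, and then sends $\ell$
qubits outside~$Z$. Then the distribution of $Z$ is unchanged, and
$\Ent(\,\cdot\mid Z)$ changes by at most~$\ell$.
\end{corollary}

The next lemma says that if a measurement destroys little entanglement, then
the player can imitate a typical outcome by a local unitary.

\begin{lemma}[Steering]
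\label{lem:steer}
Let one player hold registers $Z$ and $Y=Y_1\cdots Y_m$ of a state~$\chi$,
where each $Y_j$ has $q$ values and $ZY$ is uniform. Put
$\Pi_{j,c}=\sqrt q\,\proj c_{Y_j}$. Then that player has unitaries $R_{j,c}$,
all preserving~$Z$, such that for uniformly random~$c$,
\[
\sum_{j=1}^m\E_c\norm{(R_{j,c}-\Pi_{j,c})\chi}^2
\;\le\;\Ent(\chi\mid Z)-\Ent(\chi\mid ZY).
\]
\end{lemma}

\begin{proof}
Suppose first that $m=1$ and $Z$ is empty, and drop the index~$j$. Let the
holder of $Y$ index the rows, and restrict the other player's space to the
support of that player's density matrix. Then $\rho=\chi^\dagger\chi$ is
invertible, so there are at least as many rows as columns. Outcome $c$ leaves
the unit vector $\Pi_c\chi$, and the matrices
$\rho_c=\chi^\dagger\Pi_c^2\chi$ average to~$\rho$. By~(\ref{eq:polar}),
\[
\chi=W\sqrt\rho\qquad\text{and}\qquad\Pi_c\chi=W_c\sqrt{\rho_c}.
\]
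Both $W$ and $W_c$ have orthonormal columns, so $R_cW=W_c$ for some
unitary~$R_c$. By Lemma~\ref{lem:klein},
\[
\E_c\norm{(R_c-\Pi_c)\chi}^2
=\E_c\norm{\sqrt\rho-\sqrt{\rho_c}}^2
\le S(\rho)-\E_cS(\rho_c)
=\Ent(\chi)-\Ent(\chi\mid Y).
\]

For $m=1$ and general~$Z$, apply this to the state of the remaining registers
given $Z=z$, in which $Y$ is still uniform. Call the resulting unitaries
$R^z_c$, set $R_c=\sum_z\proj z\otimes R_c^z$, and average the inequality
over~$z$.

For general~$m$, apply the case $m=1$ to each $Y_j$, with
$ZY_1\cdots Y_{j-1}$ in place of~$Z$. The right sides telescope.
\end{proof}

\section{The Communication Model}
\label{sec:model}

We use Yao's model~\cite{Y93} with prior entanglement, as in
Ref.~\cite{KNTZ}. Alice and Bob keep their classical inputs in registers that
are never sent. All their other qubits start in a joint pure state~$\theta$
that does not depend on the inputs.

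The players alternate. In turn~$t$ the sender applies a unitary $U_t$ to the
registers he or she holds, and hands over a predetermined set of $\ell_t\ge0$
qubits. The cost is $\ell=\sum_t\ell_t$. At the end a designated player
obtains the answer from a local projective measurement $\{M_0,M_1\}$. All the
operators $U_t$ and $M_b$ preserve the input registers. As usual, random coins
and intermediate measurements are simulated with extra qubits in~$\theta$.

\section{The Round Hierarchy}
\label{sec:main}

In Section~\ref{sec:problem} we define the problem, state a quantitative
bound, and deduce Theorem~\ref{thm:main}. Section~\ref{sec:key} proves the
bound, and Section~\ref{sec:growing} comments on growing~$k$.

\subsection{The Problem And Its Complexity}
\label{sec:problem}

Let $k\ge1$ and $n\ge2$. An input to $S_k$ consists of tables
$F_0,\ldots,F_k$. The table $F_t$ has one cell for each address in~$[n]^t$.
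A cell contains an element of $[n]$ if $t<k$, and a bit if $t=k$. The
\emph{path} of the input is the sequence $(v_0,\ldots,v_k)$ given by
\[
v_t\;=\;F_t(v_0,\ldots,v_{t-1}),
\]
and the required answer is the bit~$v_k$. One player owns the even-numbered
tables and the other the odd-numbered ones. We write $P_t$ for the owner
of~$F_t$. Thus $S_1$ is the index function, and in $S_k$ the pointer $F_0$
selects one of $n$ instances of~$S_{k-1}$, which is the recursive definition
in Ref.~\cite{KNTZ}. The input length is $N=\Theta(n^k)$.

The \emph{layered} problem $L_k$ is defined in the same way, except that for
$t\ge1$ the table $F_t$ has only $n$ cells, and the address
$(v_0,\ldots,v_{t-1})$ refers to cell~$v_{t-1}$. We need it only for
Theorem~\ref{thm:pj}. One proof covers both problems, because all it uses
about addresses is that for $t\ge1$:
\begin{equation}
\label{eq:cells}
\text{given $v_0,\ldots,v_{t-2}$, the $n$ values of $v_{t-1}$ address $n$
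distinct cells of $F_t$.}
\end{equation}

The natural player to start is~$P_0$. We show that it is costly for $P_1$ to
start.

\begin{theorem}
\label{thm:bound}
Consider a $k$-message quantum protocol of cost $\ell$ for $S_k$ or $L_k$, in
which $P_1$ starts and the receiver of the last message answers. Its success
probability $p$ on a uniform input satisfies
\[
\sqrt p\;\le\;\sqrt{1/2}+2\sqrt{k\ell/n}.
\]
\end{theorem}

\begin{corollary}
\label{cor:bound}
Suppose a quantum protocol for $S_k$ or $L_k$ has error at most $\epsilon<1/2$
on a uniform input, and uses either $k$ messages with $P_1$ starting, or fewer
than $k$ messages. Then its cost is at least $c_\epsilon n/k-1$, whichever
player answers.
\end{corollary}

\begin{proof}
Add empty messages at the beginning or the end, so that there are $k$ messages
and $P_1$ starts. If the last sender is the one who answers, let that player
compute the answer into a fresh qubit and append it to the last message. Now
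Theorem~\ref{thm:bound} gives
$\sqrt{1-\epsilon}\le\sqrt{1/2}+2\sqrt{k(\ell+1)/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To solve $S_{k+1}$, the players announce $v_0,\ldots,v_k$ in turn, and the
last receiver looks up~$v_{k+1}$. This takes
$(k+1)\lceil\log_2n\rceil=O(\log N)$ bits. By Corollary~\ref{cor:bound}
for~$S_{k+1}$, a quantum protocol with $k$ messages costs at least
$c_\epsilon n/(k+1)-1=\Omega(N^{1/(k+1)})$.
\end{proof}

\subsection{The Key Lemmas}
\label{sec:key}

Fix a protocol as in Theorem~\ref{thm:bound}. Message $t$ is sent by~$P_t$.
Let $\Psi$ be the initial state with every input cell in uniform superposition
and the other qubits in state~$\theta$. Write $Z_t$ for the register
$F_tF_{t+2}F_{t+4}\cdots$. It belongs to $P_t$ for $t\le k$ and is empty for
$t>k$.

From now on $v=(v_0,\ldots,v_k)$ is a uniformly random element of
$[n]^k\times\{0,1\}$. For vectors $\xi$ that depend on $v$ we use the norm
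$\avn\xi=(\E_v\norm\xi^2)^{1/2}$. We compare two runs of the protocol.

\medskip\noindent{\bf The real run.}
Let $\Pi_t$ be the projector onto ``the cell of $F_t$ with address
$(v_0,\ldots,v_{t-1})$ contains~$v_t$,'' multiplied by $\sqrt n$ if $t<k$ and
by $\sqrt2$ if $t=k$. Thus $\E_{v_t}\Pi_t^2=I$. Put
\[
\psi_0=\Pi_0\Psi,\qquad\psi_t=\Pi_tU_t\psi_{t-1}.
\]
The protocol preserves the inputs, so
$\psi_k=U_k\cdots U_1\,\Pi_k\cdots\Pi_0\Psi$. The product $\Pi_k\cdots\Pi_0$
is $\sqrt{2n^k}$ times the projector onto the inputs with path~$v$, and $v$
has $2n^k$ possible values. Since different inputs contribute orthogonal
vectors,
\begin{equation}
\label{eq:success}
p\;=\;\avn{M_{v_k}\psi_k}^2 .
\end{equation}

\medskip\noindent{\bf The steered run.}
Here each $\Pi_t$ is replaced by a unitary~$R_t$, which $P_t$ applies at the
start of his or her next turn. Let $\chi_0=\Psi$ and $R_{-1}=I$, and let $R_0$
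be a unitary on $F_0$ that maps the uniform superposition to~$\ket{v_0}$. For
$t=1,\ldots,k$ in order, put
\[
\chi_t\;=\;U_tR_{t-2}\,\chi_{t-1},
\]
with the registers divided as they are just after message~$t$. Apply
Lemma~\ref{lem:steer} to $\chi_t$, with $Z=Z_{t+2}$ and with the cells of
$F_t$ as $Y_1,\ldots,Y_m$, fixing one family of unitaries for each
state~$\chi_t$. Let $R_t=R_{j,c}$, where $j$ is the cell with address
$(v_0,\ldots,v_{t-1})$ and $c=v_t$.

The following properties hold by induction on~$t$.
\begin{enumerate}
\item[(a)] $R_t$ acts only on the registers that $P_t$ holds just after
message~$t$. It preserves every later table, since such a table either lies in
$Z_{t+2}$ or belongs to the other player.
\item[(b)] $\chi_t$ depends only on $v_0,\ldots,v_{t-2}$, and $R_t$ only on
$v_0,\ldots,v_t$.
\end{enumerate}
By~(a), all the unitaries that lead from $\Psi$ to $\chi_t$ preserve~$Z_t$.
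Hence $Z_t=F_tZ_{t+2}$ is uniform in~$\chi_t$, as Lemma~\ref{lem:steer}
requires.

Define the error of step $t$ as
\[
\eta_t\;=\;\avn{(R_t-\Pi_t)\chi_t}.
\]
A successful protocol must have large errors, and a cheap protocol has small
ones:

\begin{lemma}
\label{lem:hybrid}
$\sqrt p\le\sqrt{1/2}+\sum_{t=1}^k\eta_t$.
\end{lemma}

\begin{lemma}
\label{lem:budget}
$\sum_{t=1}^k\eta_t^2\le4\ell/n$.
\end{lemma}

Theorem~\ref{thm:bound} follows, because
$\sum_t\eta_t\le(k\sum_t\eta_t^2)^{1/2}$ by the Cauchy--Schwarz inequality. It
remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
Let $\varphi_t=R_tR_{t-1}\chi_t$ be the steered state with both pending
corrections applied. Then $\varphi_0=\psi_0$. For $t\ge1$, the operators
$U_t$, $\Pi_t$ and $R_t$ act on registers that $P_t$ holds at the start of
turn~$t$. By~(a), $R_{t-1}$ acts on the other registers, so it commutes with
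all three. In particular $\Pi_tU_t\varphi_{t-1}=R_{t-1}\Pi_t\chi_t$, and
therefore
\[
\varphi_t-\psi_t
\;=\;R_{t-1}(R_t-\Pi_t)\chi_t\;+\;\Pi_tU_t(\varphi_{t-1}-\psi_{t-1}).
\]
In the norm $\avn\cdot$, the first term has length~$\eta_t$. The second has
length $\avn{\varphi_{t-1}-\psi_{t-1}}$, because $\varphi_{t-1}-\psi_{t-1}$
does not depend on $v_t$ and $\E_{v_t}\Pi_t^2=I$. Hence
$\avn{\varphi_k-\psi_k}\le\sum_t\eta_t$.

The unitary $R_k$ acts on the side of the last sender, and the final
measurement on the side of the last receiver. By~(b), the unit vector
$R_{k-1}\chi_k$ does not depend on the uniform bit~$v_k$. So
\[
\avn{M_{v_k}\varphi_k}^2\;=\;\avn{M_{v_k}R_{k-1}\chi_k}^2\;=\;\tfrac12 .
\]
Finally, by~(\ref{eq:success}) and the triangle inequality,
$\sqrt p\le\avn{M_{v_k}\varphi_k}+\avn{\varphi_k-\psi_k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Fix $v_0,\ldots,v_{t-2}$. By~(b) this fixes~$\chi_t$, while $v_{t-1}$ and
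$v_t$ remain uniform and independent. By~(\ref{eq:cells}), each cell of $F_t$
is then addressed with probability at most~$1/n$. Applying
Lemma~\ref{lem:steer} and averaging over the fixed values, we get
\begin{equation}
\label{eq:step}
n\eta_t^2\;\le\;\E_v\Ent(\chi_t\mid Z_{t+2})-\E_v\Ent(\chi_t\mid Z_t).
\end{equation}

Set $\chi_{-1}=\Psi$ and $\ell_0=0$, and for $-1\le t\le k$ let
$a_t=\E_v\Ent(\chi_t\mid Z_{t+2})$. The inputs in $\Psi$ are in a product
state, so $a_{-1}=a_0=\Ent(\theta)$.

In passing from $\chi_{s-1}$ to $\chi_s$, player $P_s$ applies the local
unitary $U_sR_{s-2}$ and sends $\ell_s$ qubits. By~(a), this unitary preserves
$Z_r$ for every $r\ge s$. So Corollary~\ref{cor:move} gives, for $1\le t\le k$,
\[
\E_v\Ent(\chi_t\mid Z_t)\;\ge\;a_{t-2}-\ell_{t-1}-\ell_t
\qquad\text{and}\qquad
a_t\;\le\;\Ent(\theta)+\ell .
\]
The first inequality turns~(\ref{eq:step}) into
$n\eta_t^2\le a_t-a_{t-2}+\ell_{t-1}+\ell_t$. Summing over $t$ and using the
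second,
\[
n\sum_{t=1}^k\eta_t^2
\;\le\;a_k+a_{k-1}-2\Ent(\theta)+2\ell\;\le\;4\ell .\qedhere
\]
\end{proof}

\subsection{A Growing Number Of Messages}
\label{sec:growing}

Corollary~\ref{cor:bound} holds for all $k$ and~$n$, with a constant that
depends only on~$\epsilon$. If every message contains at least one qubit, as
in Ref.~\cite{KNTZ}, then also $\ell\ge k$. Under this convention, a
$k$-message protocol for $S_k$ in which $P_1$ starts, with constant error
below $1/2$ on uniform inputs, costs $\Omega(n/k+k)$. This is the more precise
form of Theorem~\ref{thm:main} given in Section~V-D of that paper.

\section{The Pointer Jumping Function}
\label{sec:pj}

Let $V_A$ and $V_B$ be disjoint copies of $\{0,\ldots,n-1\}$. Alice has a map
$f_A:V_A\to V_B$ and Bob has a map $f_B:V_B\to V_A$. Starting from a fixed
vertex of~$V_A$, follow the maps for $k+1$ steps. The value of $f_k$ is the
parity of the binary name of the vertex reached. If Alice starts, $k$ messages
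of $\lceil\log_2n\rceil$ bits suffice.

\subsection{Previous Work}

Suppose that there are $k$ messages and Bob starts. For classical randomized
protocols the complexity is $n/k+k$ up to logarithmic
factors~\cite{NW93,Y20,MYZ24}. For quantum protocols, besides the bound of
Ref.~\cite{KNTZ} quoted in the introduction, there is an $\Omega(n/k^4)$ bound
by Jain, Radhakrishnan and Sen~\cite{JRS02}. According to Ref.~\cite{KNTZ},
that bound appears not to cover prior entanglement. We do not know whether the
factor $k^2$ in Theorem~\ref{thm:pj} can be reduced to~$k$.

\subsection{The Quantum Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:pj}]
The bound is trivial if $n<2k$. Otherwise let $m=\lfloor n/k\rfloor$, so that
$m\ge2$ and $m\ge n/(2k)$. We embed the problem $L_k$, with $m$ in place
of~$n$ and with Alice as~$P_0$, into~$f_k$.

Choose disjoint sets $D_1,\ldots,D_k$ of $m$ vertices each, avoiding the start
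vertex, with $D_t\subseteq V_B$ for odd~$t$ and $D_t\subseteq V_A$ for
even~$t$. There is room, since $\lceil k/2\rceil m\le n$ and
$\lfloor k/2\rfloor m+1\le n$. Map the start vertex to vertex number $F_0$
of~$D_1$. For $1\le t<k$, map the $j$th vertex of $D_t$ to vertex number
$F_t(j)$ of~$D_{t+1}$. Map the $j$th vertex of $D_k$ to the vertex named
$F_k(j)\in\{0,1\}$ on the opposite side. Map every other vertex to the vertex
named $0$ on the opposite side.

Each player can build his or her map without communication, and the value of
$f_k$ is the answer to~$L_k$. A protocol for $f_k$ with worst-case
error~$\epsilon$ thus solves $L_k$ with error at most $\epsilon$ on uniform
inputs. Since Bob is~$P_1$, Corollary~\ref{cor:bound} shows that it costs at
least $c_\epsilon m/k-1\ge c_\epsilon n/(2k^2)-1$.
\end{proof}

\end{document}
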